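\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\subj}{\text{subj. to}}

\title{A Logarithmic Restriction Is Necessary and Sufficient for\\
Distributed Mixed-Integer Linear Programming over Flow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decomposition methods for constraint-coupled Mixed-Integer Linear Programs (MILPs) solve a convexified problem with tightened coupling constraints and then recover a mixed-integer point. Their tightening is proportional to the number $S$ of coupling constraints. When the shared resource travels over a network with line limits, $S$ can exceed the number $N$ of agents and the guarantees become uninformative. We prove that, for linear (DC) flows on any network, a tightening of order $\log\min\{N,S\}$ times the size of one agent is enough, with no cost increase in the recovery. We also prove that this order is optimal. For agents attached to single nodes and a fixed horizon, the optimal order is the logarithm of the number of loops. The proof rests on an inequality comparing the admissible injections of a meshed network with those of its spanning trees. The recovery is performed by a distributed algorithm that solves logarithmically many convex programs, for which we give suboptimality and finite-time bounds.
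\end{abstract}

\section{Introduction}

We study MILPs in which $N$ agents share $S$ constraints,
\begin{equation}\label{eq:milp}
\begin{split}
\min_{x_1,\dots,x_N}\ & \textstyle\sum_{i=1}^N c_i^\top x_i\\
\subj\ & \textstyle\sum_{i=1}^N A_ix_i\preceq b,\\
& x_i\in X_i,\qquad i\in\{1,\dots,N\}.
\end{split}
\end{equation}
Here $b\in\R^S$, the symbol $\preceq$ is the componentwise order, and each $X_i\subset\R^{n_i}$ is a nonempty compact mixed-integer polyhedral set. Fast distributed methods for \eqref{eq:milp} convexify the sets $X_i$ and lower $b$ by a \emph{restriction}, which absorbs the error made on returning to mixed-integer points. The size of the restriction decides whether the method applies and how much cost it loses.

In the primal decomposition method of Camisa, Notarnicola and Notarstefano \cite{cns18}, neighbors trade resources by a Laplacian update. The total amount passed over an edge is a difference of node potentials, so the trades form an electrical flow. In the smart grids that motivate \cite{cns18}, the resource physically moves in this way, and every line has a limit in every time slot. These limits are coupling constraints too. Once they are included, $S$ is typically larger than $N$, whereas the method is designed for $S\ll N$. We ask what restriction such problems really need.

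Two lines of earlier work are relevant. The first is on decomposition methods. Restrictions for \eqref{eq:milp} were used with dual decomposition in \cite{vujanic} and made adaptive in \cite{falsone}. The primal approach of \cite{cns18}, refined in \cite{cns22}, replaces the range of an agent's consumption by a quantity that can be much smaller. All these restrictions have a factor $S$ or $S+1$, which comes from the Shapley--Folkman lemma.

The second is on discrepancy. Spencer's theorem \cite{spencer} and its version for families of vectors \cite{ambrus} lower the factor to order $\sqrt S$. The recent proof of the Koml\'os conjecture \cite{gfl} bounds the rounding error by the Euclidean norm of a column, which is still of order $\sqrt S$ on a network with long feeders. Much better bounds are known for sums over intervals, which describe flows on trees: see \cite{bg} for one ordering and \cite{sst,nnn} for several. We know of no corresponding result for meshed networks. The closest general tool is the determinant bound of \cite{jr}, discussed in Remark~\ref{rem:det}.

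Our contributions are the following. Let $W$ be the size of one agent, defined in Assumption~\ref{ass:net}.
\begin{enumerate}
\item[(i)] Every point of the convexified problem can be rounded, without increasing its cost, so that all line flows change by $O(W\log(2N))$. The constant is absolute: the size, topology and conductances of the network play no role. A restriction of order $W\log(2\min\{N,S\})$ follows.
\item[(ii)] This order is optimal. For agents attached to single nodes, a fixed horizon and a network with $r$ independent loops, the optimal order is $W\log(r+2)$.
\item[(iii)] The rounding in (i) is computed by a distributed algorithm with an explicit finite-time bound. It does not need a unique optimum.
\end{enumerate}
The main new tool is Theorem~\ref{thm:compare}. It implies that, in Gaussian measure, the admissible injections of a meshed network are never fewer than those of its worst spanning tree.

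Section~\ref{sec:pre} sets up the model and Section~\ref{sec:alg} presents the algorithm. The guarantees are stated in Section~\ref{sec:an} and the matching lower bound in Section~\ref{sec:low}. All proofs are in the Appendix.

\section{Preliminaries and Distributed Framework}\label{sec:pre}

\subsection{Network-Coupled MILPs}

A \emph{network} is a finite connected multigraph with a root (the slack bus), a set $\VV$ of other nodes, and a set $\LL$ of oriented lines with conductances $\kappa_e>0$. For each injection $p\in\R^\VV$ there is a unique potential $\psi$, equal to zero at the root, such that the flows
\[
f_e=\kappa_e(\psi_u-\psi_v),\qquad e=(u,v)\in\LL,
\]
have net outflow $p_v$ at every $v\in\VV$. We write $f=Fp$. In power systems, $F$ is the matrix of power transfer distribution factors.

To model several time slots or commodities, we partition $\VV$ into $T$ \emph{layers}, with no line joining two different layers. The layers may have different topologies and conductances. With $p^t$ the part of $p$ in layer $t$, set
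\[
\|p\|_*=\Big(\sum_{t=1}^T\|p^t\|_1^2\Big)^{1/2}.
\]

\begin{assumption}[Network Coupling]\label{ass:net}
We have $A_i=\Theta FP_i$ for all $i$, where every row of $\Theta$ has $\ell_1$-norm at most one. Moreover, for some $W>0$,
\[
\|P_i(x-x')\|_*\le W\qquad\text{for all $i$ and all }x,x'\in X_i.
\]
\end{assumption}

Thus $P_ix_i$ is the injection of agent $i$, which may be spread over several nodes. Upper and lower line limits correspond to rows of $\Theta$ that are signed unit vectors. Fixed loads are absorbed in $b$. If each agent injects at one node, within a range of length $w$ in each slot, we can take $W=\sqrt T\,w$.

For a spanning tree $\TT$, let $F_\TT p$ be the flow that routes $p$ to the root inside $\TT$. It is zero off the tree. On a tree line it is, up to sign, the total injection in the subtree below that line. Kirchhoff's formula \cite[Ch.~4]{lp} states that
\begin{equation}\label{eq:kirch}
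F=\E[F_\TT],\qquad \Pr(\TT)\propto\prod_{e\in\TT}\kappa_e .
\end{equation}
Each such subtree lies in one layer. Hence $\|Fp\|_\infty\le\|p\|_*$, and
\begin{equation}\label{eq:one}
\|A_i(z-z')\|_\infty\le W\qquad\text{for }z,z'\in\conv(X_i).
\end{equation}

\subsection{LP Approximation of the MILP}

For $\sigma\ge0$, the restricted linear program is
\begin{equation}\label{eq:lp}
\begin{split}
\min_{z_1,\dots,z_N}\ & \textstyle\sum_{i=1}^N c_i^\top z_i\\
\subj\ & \textstyle\sum_{i=1}^N A_iz_i\preceq b-\sigma\1,\\
& z_i\in\conv(X_i),\qquad i\in\{1,\dots,N\}.
\end{split}
\end{equation}

\begin{lemma}[{\cite[Prop.~II.1]{cns22}}]\label{lem:sf}
At every vertex of the feasible set of \eqref{eq:lp}, at most $S$ agents have $z_i\notin X_i$.
\end{lemma}

We denote the largest cost range by $\Gamma=\max_i\max_{x,x'\in X_i}c_i^\top(x-x')$.

\subsection{Gaussian Measure}

Let $\gamma_k$ be the standard Gaussian measure on $\R^k$, and let $g\sim\gamma_k$. We use four classical facts.
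\begin{enumerate}
\item[(G1)] If $K$ is a finite intersection of symmetric slabs and $L$ is a symmetric slab, then $\gamma_k(K\cap L)\ge\gamma_k(K)\gamma_k(L)$ \cite{sidak}.
\item[(G2)] Marginals of log-concave functions are log-concave \cite{prekopa}.
\item[(G3)] If $\phi\ge0$ is even and log-concave on $\R^2$, with $0<\int\phi<\infty$, then $z\mapsto(\int_\R\phi(\xi z)\,d\xi)^{-1}$ is a norm \cite{ball}.
\item[(G4)] Every closed set $K$ satisfies $\E\exp(\dist(g,K)^2/4)\le1/\gamma_k(K)$ \cite{maurey}.
\end{enumerate}

\subsection{Distributed Computation Framework}

The agents exchange messages over a connected undirected graph of diameter $D$, which need not be the physical network. Agent $i$ holds $X_i$, $c_i$, $A_i$ and the common bounds $W$ and $\Gamma$. A sum of locally held vectors can be made known to all agents in $O(D)$ rounds along a breadth-first tree. This is the only communication we use.

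\section{Distributed Rounding by Random Projections}\label{sec:alg}

\subsection{The Convex Subproblem}

The input is a point $z$ with $z_i\in\conv(X_i)$, for instance a solution of \eqref{eq:lp} computed as in \cite{cns18}. Agent $i$ writes $z_i$ as a convex combination, with positive weights, of at most $n_i+1$ points of $X_i$. We call these points \emph{atoms}. If $z_i\in X_i$, a single atom is used. Let $\nu\ge1$ be the initial number of agents with several atoms; if there are none, nothing needs to be done. Let $q$ be the current total number of atoms minus $N$, and $q_0$ its initial value.

In each stage, set $\omega=\min\{1,2\nu/q\}$. Every agent splits its atoms into disjoint pairs, leaving out at most one atom. Pair $j$ belongs to agent $i(j)$. It has a lighter atom $a_j^-$, of weight $w_j$, and a heavier atom $a_j^+$, with ties broken arbitrarily. The pairs with $w_j\le\omega$ are \emph{active}. Number them $1,\dots,k$ and set
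\[
d_j=\frac{w_j}{\omega}\,(a_j^+-a_j^-).
\]
Restricting attention to light pairs is a device also used in \cite{siegel}.

The owner of pair $j$ draws an independent standard Gaussian number $g_j$. The agents then solve
\begin{equation}\label{eq:qp}
\begin{split}
\min_{\chi\in[-1,1]^k}\ & \tfrac12\|\chi-g\|_2^2\\
\subj\ & \Big\|\sum_j\chi_jA_{i(j)}d_j\Big\|_\infty\le C_0W,\qquad
\Big|\sum_j\chi_jc_{i(j)}^\top d_j\Big|\le\eta\Gamma .
\end{split}
\end{equation}
The absolute constant $C_0$ is given by Lemma~\ref{lem:tree}, and $\eta\in[0,1]$ is a tolerance. Like \eqref{eq:lp}, this is a constraint-coupled convex program.

\subsection{Algorithm Description}

In the table, $k_0$ is the absolute constant of Lemma~\ref{lem:proj}.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Distributed Algorithm}

\smallskip
\textbf{Initialization:} decompose each $z_i$ into atoms, and compute $\nu$ and $q$.

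\smallskip
\textbf{Evolution:} while $q\ge4k_0$, perform the following stage.
\begin{enumerate}
\item Form the active pairs.
\item Draw $g$ and solve \eqref{eq:qp}. Repeat until at least $k/1000$ entries of $\chi$ equal $\pm1$.
\item If more entries equal $-1$ than $+1$, replace $\chi$ by $-\chi$.
\item In each active pair, move the signed weight $\chi_jw_j$ from $a_j^-$ to $a_j^+$. Delete atoms of zero weight and update $q$.
\end{enumerate}
\textbf{Output:} each agent returns its cheapest remaining atom $x_i$.
\end{minipage}}
\medskip

The weights stay nonnegative because both atoms of pair $j$ weigh at least $w_j$. The algorithm never uses the factorization of $A_i$; the network enters only in the analysis.

\section{Feasibility Guarantees and Suboptimality Bounds}\label{sec:an}

Assumption~\ref{ass:net} is in force throughout this section.

\subsection{Comparison of a Network with its Spanning Trees}

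The algorithm makes progress if the flow constraints in \eqref{eq:qp} define a large set. For a matrix $M$ with $k$ columns, let
\[
\beta(M)=\gamma_k\{\chi:\|M\chi\|_\infty\le1\}>0 .
\]

\begin{theorem}[Comparison with Trees]\label{thm:compare}
For every network and every $P\in\R^{\VV\times k}$,
\[
\frac1{\beta(FP)}\le\E\Big[\frac1{\beta(F_\TT P)}\Big],
\]
where $\TT$ is the random spanning tree in \eqref{eq:kirch}.
\end{theorem}

The function $1/\beta$ is not convex, so Jensen's inequality does not apply to \eqref{eq:kirch}. However, it is convex along rank-one directions. Revealing the lines of $\TT$ one at a time moves the conditional expectation of $F_\TT$ only in such directions.

\begin{lemma}[Trees]\label{lem:tree}
There is an absolute constant $C_0\ge1$ with the following property. If every column $p_j$ of $P\in\R^{\VV\times k}$ has $\|p_j\|_*\le1$, then $\beta(F_\TT P/C_0)\ge e^{-k/100}$ for every spanning tree $\TT$.
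\end{lemma}

For the same matrices $P$, the two results give
\begin{equation}\label{eq:measure}
\beta(FP/C_0)\ge e^{-k/100},
\end{equation}
whatever the number of lines.

\subsection{Guarantees with Exact Subproblems}

In this subsection $\eta=0$ and \eqref{eq:qp} is solved exactly.

\begin{theorem}[Rounding]\label{thm:round}
There is an absolute constant $C$ such that the following holds. The algorithm stops after $O(\log(2q_0))$ stages, each of which uses at most two draws in expectation. Its output always satisfies $x_i\in X_i$ and
\begin{equation}\label{eq:round}
\Big\|\sum_{i=1}^NA_i(x_i-z_i)\Big\|_\infty\le CW\log(2\nu),\qquad
\sum_{i=1}^Nc_i^\top x_i\le\sum_{i=1}^Nc_i^\top z_i .
\end{equation}
\end{theorem}

Taking $\Theta$ to be the identity shows that all line flows can be controlled at once.

\begin{theorem}[Feasibility and Suboptimality Bound]\label{thm:main}
Suppose that \eqref{eq:lp} is feasible for
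\begin{equation}\label{eq:sigma}
\sigma=CW\log(2\min\{N,S\}).
\end{equation}
Started at an optimal vertex of \eqref{eq:lp}, the algorithm returns a feasible point of \eqref{eq:milp} whose cost is at most the optimal cost of \eqref{eq:lp}. If some $\hat z_i\in\conv(X_i)$ satisfy $\sum_iA_i\hat z_i\preceq b-(\sigma+\zeta)\1$ with $\zeta\ge0$, then
\[
\sum_{i=1}^Nc_i^\top x_i-J^{\rm MILP}\le\frac{\sigma}{\sigma+\zeta}\,N\Gamma ,
\]
where $J^{\rm MILP}$ is the optimal cost of \eqref{eq:milp}.
\end{theorem}

For comparison, consider $T$ slots on a grid with $m$ lines limited in both directions, one of which carries the total import. Then $S=2mT$. Let the agents sit at single nodes, and let $w$ be the largest range of an injection in one slot. With two-sided limits, the local quantity used in \cite{cns18} is at least $w/2$ for some agent, so the restriction there is at least $mTw$. The bound of \cite{ambrus} has order $\sqrt{mT}\,w$. The restriction \eqref{eq:sigma} is at most $C\sqrt T\,w\log(4mT)$. The term $S\Gamma$ in the suboptimality bound of \cite{cns22} also disappears.

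Distribution grids are large but have few loops. For them the dependence on both $N$ and $S$ can be removed. The number of \emph{independent loops} is the number of lines outside a spanning tree.

\begin{theorem}[Few Loops]\label{thm:loops}
Suppose that all layers are copies of one network with $r$ independent loops, and that each agent injects at one node of that network. Then every $z$ with $z_i\in\conv(X_i)$ has a rounding $x_i\in X_i$, of no larger cost, such that
\[
\Big\|\sum_iA_i(x_i-z_i)\Big\|_\infty\le C'W\big(T+\log(r+2)\big),
\]
where $C'$ is an absolute constant.
\end{theorem}

\begin{remark}[Security Constraints]
Suppose that $l$ lines fail and the network stays connected. The new flow on a line is its old flow plus a combination of the $l$ lost flows. The coefficients are values of unit electrical flows, so they lie in $[-1,1]$. After division by $l+1$, limits on the new flows satisfy Assumption~\ref{ass:net}. Thus $l+1$ times the restriction covers all such contingencies simultaneously.
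\end{remark}

\begin{remark}[Determinants]\label{rem:det}
All minors of $F$ lie in $[-1,1]$. For binary agents at single nodes of one layer with $m$ lines, the result of \cite{jr} would therefore give an error of order $\sqrt{\log m\log N}$, using semidefinite programming. Theorem~\ref{thm:round} has no dependence on $m$, covers general agents, and needs only the projections \eqref{eq:qp}.
\end{remark}

\subsection{Finite-Time Guarantees}

Now let $\eta\in(0,1]$. Scale the coupling constraints of \eqref{eq:qp} so that they read $M_s\chi\le1$, omitting the cost constraint if $\Gamma=0$. Discard draws with $\|g\|_2^2>2k$. In place of the exact solution, run $\lceil16k^5/\eta^4\rceil$ projected subgradient steps on
\[
\Phi(y)=\tfrac12\|y-g\|_2^2+k\max\{0,\max_s(M_sy-1)\},\qquad y\in[-1,1]^k,
\]
starting from $y^1=0$, with step-size $1/(t+1)$ at step $t$. Each step needs one sum over the agents. Finally, replace every entry within $\eta/k$ of $\pm1$ by that value, and use the result as $\chi$.

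\begin{theorem}[Finite-time Guarantee]\label{thm:finite}
The modified algorithm stops after an expected $O(Dq_0^5/\eta^4)$ communication rounds. Its output always satisfies the first bound in \eqref{eq:round}, and its cost exceeds that of $z$ by at most $C\eta\Gamma\log(2\nu)$. In particular, it turns any feasible point of \eqref{eq:lp} with $\sigma=CW\log(2N)$ into a feasible point of \eqref{eq:milp}.
\end{theorem}

The round count covers the rounding only. Since the input need not be optimal or a vertex, the LP solver may be stopped as soon as it has a feasible point.

\section{Tightness of the Restriction}\label{sec:low}

The logarithm cannot be avoided by any recovery method, distributed or not.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $h\ge1$ be an integer and let $0\le\sigma<h/16$. There is an instance satisfying Assumption~\ref{ass:net} for which \eqref{eq:lp} is feasible and \eqref{eq:milp} is infeasible. It has $N=2^h-1$ binary agents, each at a single node, and
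\[
T=1,\qquad W=1,\qquad S=2^{h+1},\qquad r=2N .
\]
\end{theorem}

Let $\sigma^\star(N,S)$ be the infimum of the restrictions for which feasibility of \eqref{eq:lp} implies feasibility of \eqref{eq:milp} in all network-coupled instances with $W=1$, at most $N$ agents and at most $S$ coupling constraints. For $n=\min\{N,S\}\ge4$, Theorems~\ref{thm:main} and~\ref{thm:lower} give
\[
\frac{\lfloor\log_2n\rfloor-1}{16}\ \le\ \sigma^\star(N,S)\ \le\ C\log(2n).
\]
Theorem~\ref{thm:lower} also shows that the dependence on $r$ in Theorem~\ref{thm:loops} is optimal.

\section{Conclusions}

We determined the order of the least restriction for MILPs coupled through a linear flow network. It is logarithmic in the number of agents or of constraints, and it is attained by a distributed algorithm without any cost increase in the rounding. The results concern orders of growth: our constants are large and the finite-time bound is not optimized. We do not know whether the logarithm is needed for single-node agents on a planar network with one layer.

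\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:compare}}

The next lemma is a Gaussian form of the theorem of Campi and Gronchi on shadow systems \cite{cg}; see also \cite{cfpp}. We include its short proof.

\begin{lemma}\label{lem:rank}
If $M_1-M_0$ has rank at most one, then $\tau\mapsto1/\beta\big((1-\tau)M_0+\tau M_1\big)$ is convex.
\end{lemma}

\begin{proof}
We may assume $M_1-M_0=av^\top$ with $a\ne0$ and $\|v\|_2=1$. Let $\varphi$ be the standard Gaussian density on $\R$, and define
\[
\phi(\xi,s)=\varphi(\xi)\ \gamma_{v^\perp}\big\{y\in v^\perp:\|M_0(y+\xi v)+sa\|_\infty\le1\big\}.
\]
This function is even, positive near the origin, and log-concave by (G2). It is integrable, because for fixed $(y,\xi)$ the admissible $s$ form an interval of length at most $2/\|a\|_\infty$. By Fubini's theorem,
\[
\beta(M_0+\tau av^\top)=\int_\R\phi(\xi,\tau\xi)\,d\xi .
\]
By (G3), the reciprocal is a norm of the vector $(1,\tau)$, and so it is convex in $\tau$.
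\end{proof}

Consider two networks that differ only in the conductance of one line $e$. If an injection produces no flow on $e$ in the first, the ends of $e$ have equal potential. The same potential then solves the second network and gives the same flows. Hence the difference of the two flow matrices has rank at most one.

For disjoint $\LL_1,\LL_0\subseteq\LL$, let $\Omega$ be the set of spanning trees that contain $\LL_1$ and avoid $\LL_0$. When $\Omega\neq\emptyset$, put $F_\Omega=\E[F_\TT\mid\Omega]$. Multiply the conductances in $\LL_1$ by $\lambda$ and those in $\LL_0$ by $1/\lambda$. The weight of a tree is then multiplied by $\lambda^{|\TT\cap\LL_1|-|\TT\cap\LL_0|}$, and the exponent is maximal exactly on $\Omega$. By \eqref{eq:kirch}, the flow matrix of the modified network tends to $F_\Omega$ as $\lambda\to\infty$.

We prove by induction on $|\Omega|$ that
\begin{equation}\label{eq:ind}
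1/\beta(F_\Omega P)\le\E\big[1/\beta(F_\TT P)\mid\Omega\big].
\end{equation}
This is trivial for $|\Omega|=1$. Otherwise some line $e$ splits $\Omega$ into two nonempty sets, $\Omega_1$ (trees containing $e$) and $\Omega_0$ (trees avoiding $e$). For each $\lambda$, the modified networks of $\Omega_1$ and $\Omega_0$ differ only in $\kappa_e$. A limit of matrices of rank at most one has rank at most one, so this holds for $F_{\Omega_1}-F_{\Omega_0}$. Moreover,
\[
F_\Omega=(1-\tau)F_{\Omega_0}+\tau F_{\Omega_1},\qquad\tau=\Pr(\Omega_1\mid\Omega).
\]
Lemma~\ref{lem:rank} and the induction hypothesis give \eqref{eq:ind}. The theorem is the case $\LL_1=\LL_0=\emptyset$. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}

We express the rows of $F_\TT P$ as increments of one H\"older curve. We then apply a dyadic estimate of the kind used for permutations in \cite{sst}.

\emph{The curve.} Order the nodes of each layer by a depth-first traversal of $\TT$, so that the subtree below any line is an interval. For layer $t$, take the polygonal path in $\R^k$ that starts at $0$, visits the successive partial sums of the rows of $P$ in that layer, and retraces itself back to $0$. Let $\ell_{jt}=\|p_j^t\|_1$, and parametrize this loop by length in the seminorm $\sum_j\ell_{jt}|y_j|$. Its length is $2\sum_j\ell_{jt}^2$. Two of its points $y,y'$, with parameters $s,s'$, satisfy $|y_j-y_j'|\le\ell_{jt}$. Therefore
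\[
\|y-y'\|_2^2\le\sum_j\ell_{jt}|y_j-y'_j|\le|s-s'| .
\]
The $T$ loops have total length at most $2k$. Concatenate them, and stay at $0$ for any remaining time. For points on different loops use $\|y-y'\|_2^2\le2\|y\|_2^2+2\|y'\|_2^2$. We obtain a curve $u:[0,2k]\to\R^k$ with
\[
u(0)=0,\qquad\|u(s)-u(s')\|_2^2\le2|s-s'| .
\]
Every row of $F_\TT P$ has the form $u(s)-u(s')$.

\emph{The estimate.} Let $Z(s)=g^\top u(s)$ and fix $\lambda>0$. For $l\ge0$, divide $[0,2k]$ into $2^l$ equal intervals. The increment of $Z$ over each has standard deviation at most $\lambda\rho_l$, where $\rho_l=\sqrt{4k2^{-l}}/\lambda$. Consider the event that, for every $l$, all increments at level $l$ have absolute value at most
\[
\lambda_l=\lambda\min\{\rho_l,1/\rho_l\}^{1/2}.
\]
On this event, binary expansion and continuity give
\[
\sup_s|Z(s)|\le\sum_l\lambda_l\le\frac{2\lambda}{1-2^{-1/4}}\le13\lambda,
\]
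and hence $\|F_\TT Pg\|_\infty\le26\lambda$.

Let $\theta(a)=-\log\gamma_1([-a,a])$. By (G1), applied to finitely many levels and then in the limit, the negative logarithm of the probability of the event is at most
\[
\frac{4k}{\lambda^2}\Big(\sum_{\rho_l\le1}\rho_l^{-2}\,\theta(\rho_l^{-1/2})+\sum_{\rho_l>1}\rho_l^{-2}\,\theta(\rho_l^{-3/2})\Big).
\]
We have $\theta(a)\le2e^{-a^2/2}$ for $a\ge1$ and $\theta(a)\le1+\log(1/a)$ for $a\le1$. The sequence $\rho_l$ is geometric with ratio $2^{-1/2}$, so both sums are bounded by an absolute constant. A large enough absolute $\lambda\ge1$ makes the expression at most $k/100$. Set $C_0=26\lambda$. \qed

\subsection{Proofs of Theorems~\ref{thm:round} and~\ref{thm:main}}

The following lemma and its argument are due to Rothvoss \cite{rothvoss}. We verify the form that we need.

\begin{lemma}\label{lem:proj}
There is an absolute constant $k_0$ such that the following holds for $k\ge k_0$. Let $K\subseteq\R^k$ be a finite intersection of symmetric slabs with $\gamma_k(K)\ge e^{-k/100}$. Let $H$ be a linear hyperplane, and let $K'\supseteq K\cap H$ be closed and convex. With probability at least $1/2$, we have $\|g\|_2^2\le2k$ and the projection of $g$ onto $K'\cap[-1,1]^k$ has at least $k/1000$ entries equal to $\pm1$.
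\end{lemma}

\begin{proof}
For a set $I$ of $\lfloor k/1000\rfloor$ indices, let $Q_I=\{\chi:|\chi_j|\le1\text{ for }j\in I\}$. Since $\gamma_1([-1,1])\ge e^{-1/2}$, (G1) gives $\gamma_k(K\cap Q_I)\ge e^{-0.0105k}$. By (G2) and symmetry, the section of $K\cap Q_I$ by $H$ has the largest Gaussian measure among the parallel sections. So its measure in $H$ obeys the same lower bound.

Apply (G4) inside $H$. The component of $g$ orthogonal to $H$ contributes a factor $\sqrt2$, and thus
\[
\E\exp\big(\dist(g,K'\cap Q_I)^2/4\big)\le\sqrt2\,e^{0.0105k}.
\]
There are at most $(1000e)^{k/1000}\le e^{0.008k}$ sets $I$. Since $0.0185<1/32$, Markov's inequality and a union bound show that, with probability tending to one,
\begin{equation}\label{eq:near}
\dist(g,K'\cap Q_I)^2<k/8\qquad\text{for all }I.
\end{equation}
Also $\E\max\{|g_1|-1,0\}^2>0.15$. By the law of large numbers, $\dist(g,[-1,1]^k)^2>k/8$ and $\|g\|_2^2\le2k$ with probability tending to one. All these estimates are uniform in $K$, $K'$ and $H$.

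Suppose that these events occur and that the projection has fewer than $k/1000$ entries equal to $\pm1$. Choose $I$ containing their indices. Dropping inactive constraints does not change the solution of a convex program, so the same point is the projection onto $K'\cap Q_I$. It lies in $[-1,1]^k$, which contradicts \eqref{eq:near}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
In any stage there are at least $q/2$ pairs, and their weights $w_j$ sum to at most $\nu/2$. Hence at most $q/4$ pairs are inactive, and $k\ge q/4\ge k_0$.

Let $P$ have columns $P_{i(j)}d_j/W$, which have $\|\cdot\|_*$-norm at most one. By \eqref{eq:measure}, the set $K=\{\chi:\|FP\chi\|_\infty\le C_0\}$ has measure at least $e^{-k/100}$. Let $H$ be a linear hyperplane on which $\sum_j\chi_jc_{i(j)}^\top d_j=0$. By Assumption~\ref{ass:net}, the set $K'$ defined by the coupling constraints of \eqref{eq:qp} contains $K\cap H$. Lemma~\ref{lem:proj} shows that each draw is accepted with probability at least $1/2$.

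After step 3, at least $k/2000$ entries equal $+1$, and each of them deletes an atom. So every stage multiplies $q$ by at most $1-1/8000$, which bounds the number of stages. The values of $\omega$ in the stages with $q>2\nu$ are dominated by a geometric series with sum $8000$. There are at most $1+8000\log(2\nu)$ other stages. Therefore
\begin{equation}\label{eq:omega}
\sum_{\text{stages}}\omega\le C_1\log(2\nu)
\end{equation}
for an absolute constant $C_1$.

A stage changes $\sum_iA_iz_i$ by $\omega\sum_j\chi_jA_{i(j)}d_j$, which has maximum norm at most $\omega C_0W$. It leaves the cost unchanged. In the output step fewer than $4k_0$ agents move. This does not increase the cost, and by \eqref{eq:one} it adds an error of at most $4k_0W$. Thus \eqref{eq:round} holds with $C=(C_0+2)C_1+6k_0$. The term $2C_1$ is reserved for Theorem~\ref{thm:finite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
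Lemma~\ref{lem:sf} gives $\nu\le\min\{N,S\}$, so the first claim follows from \eqref{eq:round}. Let $x^\star$ be optimal for \eqref{eq:milp}, and put $\tau=\sigma/(\sigma+\zeta)$. The point $(1-\tau)x^\star+\tau\hat z$ is feasible for \eqref{eq:lp} and costs at most $J^{\rm MILP}+\tau N\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loops}}

\emph{Groups.} Fix a spanning tree of the common network. Let $B$ consist of the root, the ends of the $r$ other lines, and their lowest common ancestors. Then $|B|\le4r+1$. Each component of the tree with $B$ deleted is adjacent to one node of $B$ above it. It is adjacent to at most one below it, since two such nodes would have their lowest common ancestor in the component. At most $|B|-1$ components have two neighbors in $B$.

Make each component with two neighbors a group. For each $v\in B$, make a group of $v$ and the components adjacent only to $v$. There are at most $8r+1$ groups. The \emph{lines of a group} are those that meet one of its components. They are tree lines, and different groups have no line in common.

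For each group and layer, we choose at most two linear conditions on injections supported in the group. They force the total injection to be zero and the flow to be confined to the lines of the group.
\begin{itemize}
\item For the group of $v\in B$, require zero total injection. This suffices because the group is a tree attached to the rest of the network only at $v$.
\item For a component with two neighbors, ground both neighbors, solve for the potential in the component, and require both outflows to vanish. The potential, extended by zero, then solves the whole network.
\end{itemize}
In both cases the flow is supported on the spanning tree. So on each line it is, up to sign, a sum of injections over an interval of the depth-first order.

\emph{Rounding inside a group.} We use the sweep of B\'ar\'any and Grinberg \cite{bg}. List the agents of the group in the depth-first order of their nodes. Call an agent fractional if it has several atoms. We allow only changes of weights that satisfy the conditions above in every layer and preserve the cost. These are at most $2T+1$ homogeneous linear equations.

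For $j=1,2,\dots$, proceed as follows. While more than $2T+1$ of the first $j$ agents are fractional, the equations admit a nonzero change of their weights that keeps each agent's total weight fixed. Follow this change until a weight vanishes, and delete that atom.

At the end of step $j$, the injection changes of the first $j$ agents sum to zero in each layer. At most $2T+1$ of these agents move later, each by at most $W$ in total. So every prefix sum of the final changes is at most $(2T+1)W$ in absolute value. Every line flow therefore changes by at most $(4T+2)W$, and each line is affected by at most one group.

At most $(2T+1)(8r+1)$ fractional agents remain. Theorem~\ref{thm:round} applied to them completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $\chi^\star$ be the exact solution of \eqref{eq:qp}. The origin satisfies every scaled coupling constraint with margin one. Hence the optimal multipliers sum to at most $\|g\|_2^2/2\le k$, and $\chi^\star$ minimizes $\Phi$ over the cube.

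By \eqref{eq:one} and the definition of $\Gamma$, the entries of each $M_s$ are at most $1/\eta$ in absolute value. So on the cube the subgradients of $\Phi$ have norm at most $G=4k^{3/2}/\eta$. By strong convexity, a subgradient $v$ at $y$ satisfies $v^\top(y-\chi^\star)\ge\|y-\chi^\star\|_2^2$. The errors $e_t=\|y^t-\chi^\star\|_2^2$ therefore obey
\[
e_{t+1}\le\Big(1-\frac2{t+1}\Big)e_t+\frac{G^2}{(t+1)^2}.
\]
By induction, $e_t\le G^2/t$ for $t\ge2$. The last iterate is thus within $\eta/k$ of $\chi^\star$.

It follows that $\chi$ agrees with $\chi^\star$ wherever $\chi^\star_j=\pm1$, and that $\|\chi-\chi^\star\|_1\le2\eta$. The acceptance probability, the decrease of $q$ and \eqref{eq:omega} hold as before. A stage now changes the constraint values by at most $\omega(C_0+2)W$ and the cost by at most $3\omega\eta\Gamma$. Summing over the stages gives both error bounds.

Since $k\le q$, a stage takes an expected $O(Dq^5/\eta^4)$ rounds. The values of $q$ decrease geometrically, which gives the round count. \qed

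\subsection{Proof of Theorem~\ref{thm:lower}}

We realize the Haar system as a difference of flows on two feeders. The descent along a binary tree used below is the argument of Kunisky \cite{kunisky}.

Let $m=2^h$. Take two paths $v_0,\dots,v_m$ and $v'_0,\dots,v'_m$, which meet only at the root $v_m=v'_m$. Their lines have conductance $\Lambda$. Let $f_j$ be the flow from $v_{j-1}$ to $v_j$, and $f'_j$ the flow from $v'_{j-1}$ to $v'_j$.

There are $m-1$ dyadic intervals $I=(a,a']\subseteq(0,m]$ of length at least two. For each one, with midpoint $\mu$, add a new node. Join it to $v_a$ and $v_{a'}$ with conductance $1$, and to $v'_\mu$ with conductance $2$. An agent injects $x_I\in\{0,1\}$ at this node. The network has $2m+3N$ lines and $2m+N+1$ nodes, so $r=2N$.

Put $p_I=x_I-\frac12$, which corresponds to a fixed load of $\frac12$ at each agent's node. Impose the $2m$ constraints
\[
f_j(p)\le\sigma,\qquad-f'_j(p)\le\sigma,\qquad j=1,\dots,m .
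\]
The point $z_I=\frac12$ produces no flow, so it is feasible for \eqref{eq:lp}.

Consider a unit injection at the node of $I$, and let $\Lambda\to\infty$. By \eqref{eq:kirch} all flows are at most one in absolute value, so the potentials on the two paths tend to zero. The potentials of the other agents' nodes are averages of these and also tend to zero. The potential at the node of $I$ tends to $\frac14$. In the limit, the injection therefore enters the paths in amounts $\frac14,\frac14,\frac12$ at $v_a,v_{a'},v'_\mu$. Hence
\[
f_j-f'_j\longrightarrow\tfrac14H_I(j),\qquad
H_I(j)=\begin{cases}1&a<j\le\mu,\\-1&\mu<j\le a',\\0&\text{otherwise.}\end{cases}
\]

Now fix any binary $x$. Start from $(0,m]$, and pass from each interval $I$ to its left half if $x_I=1$ and to its right half if $x_I=0$. After $h$ steps we reach an interval $(j-1,j]$. Each of the $h$ intervals visited before it has $p_IH_I(j)=\frac12$, and all other intervals have $H_I(j)=0$. Thus
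\[
f_j(p)-f'_j(p)\longrightarrow h/8>2\sigma .
\]
There are finitely many $x$. So for one sufficiently large $\Lambda$, every binary $x$ violates a constraint. \qed

\end{document}
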